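# On the Precision of Normalization That Sign-Constrained Perceptrons Require for Sparse Patterns

Claude

*Autonomous unpublished manuscript*

**A perceptron with nonnegative weights can realize every dichotomy of $n$ linearly independent nonnegative patterns with equal $L_1$ norms. This letter asks to how many digits the norms have to agree when each pattern activates $k$ randomly chosen neurons out of $n$. The answer is not monotone in $k$. For $k=1$, no agreement is needed. For $k=2$, we prove that on the order of $n^{1/6}$ digits are necessary and sufficient. For every fixed $k\ge3$, we prove that $O(\log^3 n)$ digits suffice. Two active neurons are therefore the unique worst case among all fixed numbers. The reason is a phase transition that occurs while the patterns are collected, which is continuous for $k=2$ and discontinuous for $k\ge3$. The results give an asymptotic explanation for an anomaly that Legenstein and Maass observed in simulations.**

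## 1 Introduction

A readout neuron whose plastic synapses are all excitatory can be modeled as a perceptron that compares $\mathbf w^T\mathbf x$ with a threshold, where $\mathbf w\in\mathbb R^n_+$. A pattern set $S$ is *shattered* if such perceptrons realize all of its dichotomies. Legenstein and Maass (2008, corollary 2) proved that $n$ linearly independent nonnegative patterns, written as the rows of a matrix $X$, are shattered if and only if all entries of $X^{-1}\mathbf 1$ are positive. Equal $L_1$ norms guarantee this.

No circuit equalizes norms exactly, so these authors also simulated norms spread over an interval of length $\gamma$. Sparse patterns generally tolerated the spread better than dense ones, but there was an exception (their Figure 6A). Sets with one active neuron per pattern were always shattered, whereas sets with slightly more were rarely shattered. They left this effect without a full explanation.

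The observation suggests a quantitative question. How large must $\log(1/\gamma)$, the number of accurate digits, be for a given number $k$ of active neurons, and which $k$ is worst? We answer it for the ensemble used in those simulations.

Capacity calculations for sign-constrained perceptrons (Amit, Campbell, & Wong, 1989; Brunel, Hakim, Isope, Nadal, & Barbour, 2004; Rubin, Abbott, & Sompolinsky, 2017) concern one random dichotomy and do not address this question. As section 2 shows, it amounts to estimating the inverse of a very sparse random matrix. The closest estimates known to us assume independent entries with about $\log n$ or more nonzero entries per row (Basak & Rudelson, 2021), or regular matrices of large degree (Litvak, Lytova, Tikhomirov, Tomczak-Jaegermann, & Youssef, 2019). Here the rows are dependent and may have just two or three entries. Cheung and Cucker (2009) treated arbitrary sparsity patterns, but they bounded the relative sensitivity of the inverse rather than its size. We combine their idea with an expansion argument.

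We also build on the theory of random graphs. For $k=2$, the patterns form a version of the frozen Erdős–Rényi process (Contat & Curien, 2023). We analyze it with the time slicing that Addario-Berry, Broutin, and Reed (2009) used for minimum spanning trees. For $k\ge3$, linear dependencies first occur at the load threshold of cuckoo hashing (Dietzfelbinger et al., 2010; Fountoulakis & Panagiotou, 2012; Frieze & Melsted, 2012). Frozen variables and clusters of degree-two vertices are familiar from random equations modulo 2 at fixed density (Achlioptas & Molloy, 2015; Ibrahimi, Kanoria, Kraning, & Montanari, 2015). We need expansion exactly at the threshold, and control of the whole process after it.

Section 3 determines the order of the required precision for $k=2$. Section 4 shows that it is far smaller for every fixed $k\ge3$.

## 2 A Reduction to the Inverse of the Pattern Matrix

**Definition 1.** *Fix $k$ and $\gamma\in(0,1]$. Draw independent candidate vectors, each with a uniformly random support of size $k$ and independent uniform $[0,1]$ entries on it. Keep a candidate if it is linearly independent of those already kept. The $n$ kept vectors are the rows of a matrix $A$. The set $S$ is obtained by scaling row $i$ to have $L_1$ norm $1+r_i$, where the $r_i$ are independent and uniform on $[-\gamma/2,\gamma/2]$. Let $F_{shat}$ be the probability that $S$ is shattered.*

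Almost surely, candidates are independent exactly when they can be matched to distinct members of their supports (Edmonds, 1967). Hence, given all supports, the nonzero entries of $A$ are still independent and uniform.

We write "whp" for "with probability tending to 1 as $n\to\infty$." For example, all nonzero entries of $A$ exceed $n^{-2}$ whp. The positive constants $c,C$ may change from line to line and may depend on $k$. For an invertible matrix $M$, let $\kappa(M)$ be the largest absolute row sum of $M^{-1}$.

**Lemma 1.** *Uniformly in $\gamma$,*
$$\Pr[\kappa(A)<1/(k\gamma)]\le F_{shat}\le\Pr[\kappa(A)\le n^6/\gamma]+o(1).$$

**Proof.** Let $P$ be $A$ with its rows scaled to sum 1. Then $X^{-1}\mathbf 1=\mathbf 1+\mathbf z$, where $\mathbf z=P^{-1}\boldsymbol\xi$ and $\xi_i=-r_i/(1+r_i)$. The first inequality follows from $|\xi_i|\le\gamma$ and $\kappa(P)\le k\kappa(A)$.

Suppose that the nonzero entries of $A$ exceed $n^{-2}$. If $S$ is shattered, then all $z_j>-1$. The equation $P\mathbf z=\boldsymbol\xi$ then gives $P_{ij}z_j\le2$, so all $|z_j|\le2kn^2$. On the other hand, some entry of $P^{-1}$ has modulus at least $\kappa(A)n^{-3}$, and the independent $\xi_i$ have densities at most $3/\gamma$. Given $A$, some $z_j$ therefore has density at most $3n^3/(\gamma\kappa(A))$. Thus shattering has conditional probability $O(n^5/(\gamma\kappa(A)))$. ∎

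The required number of digits is therefore $\log\kappa(A)+O(\log n)$. To bound it, we use the following lemma, which is proved in appendix A. For a set $U$ of columns, $N(U)$ denotes the set of rows with a nonzero entry in $U$.

**Lemma 2.** *Let $M$ be a square matrix of order $u\le n$. Suppose that its support is fixed, contains a perfect matching, and has at most $k$ positions per row, and that the entries on the support are independent and uniform on $[0,1]$. Put $G=M^{-1}$. Then statements a and b hold with probability $1-O(1/n)$, and statement c holds for every $y\ge1$.*

*(a) $|G_{ji}|\le n^4$ whenever $M_{ij}\ne0$.*

*(b) For all $l$ and $\tau>0$, the sets $U(\tau)=\{j:|G_{jl}|\ge\tau\}$ satisfy $|U(\tau/n^6)|\ge|N(U(\tau))|$.*

*(c) $\Pr[\kappa(M)>(18k)^uy^2]\le1/y$.*

For $k=1$, the matrix $P$ is a permutation matrix, so $F_{shat}=1$. For dense patterns ($k=n$), the proof of statement a gives $\kappa(A)\le n^5$ whp, so $O(\log n)$ digits suffice.

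## 3 An Optimal Bound for Patterns with Two Active Neurons

**Theorem 1.** *Let $k=2$. For every $\epsilon>0$ there is a $\Lambda$ such that, for all large $n$,*
$$\Pr\big[n^{1/6}/\Lambda\le\log\kappa(A)\le\Lambda n^{1/6}\big]\ge1-\epsilon .$$
*Consequently, $F_{shat}\to0$ if $n^{-1/6}\log(1/\gamma)\to0$, and $F_{shat}\to1$ if $n^{-1/6}\log(1/\gamma)\to\infty$.*

To see where the exponent comes from, regard neurons as vertices and patterns as edges. Correcting one norm error changes a weight. This disturbs the adjacent patterns, whose other weights must change in turn. At each edge, the correction is multiplied by the ratio of two random entries, so its logarithm performs a random walk.

While the patterns are collected, the graph passes through the critical point at which a giant component emerges. This creates paths of length about $n^{1/3}$, along which the walk moves by about $n^{1/6}$. The upper bound requires showing that the many other paths contribute no additional factor. The proof is in appendix C.

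## 4 Three or More Active Neurons Remove the Instability

**Theorem 2.** *For every fixed $k\ge3$ there is a $C_k$ such that $\log\kappa(A)\le C_k\log^3n$ whp. Consequently, $F_{shat}\to1$ if $\log(1/\gamma)\ge2C_k\log^3n$.*

Call a neuron *frozen* once its weight is determined by the weighted sums $\mathbf w^T\mathbf x$ of the patterns drawn so far. For $k=2$, the frozen fraction grows continuously from zero. For $k\ge3$, it jumps, and the jump skips the critical state in which long chains of corrections would form.

The patterns that cause the jump form a square submatrix of $A$. We show that after a few rounds of removing columns with a single entry, this submatrix is an expander. By lemma 2b, one large entry in a column of its inverse then forces all entries of that column to be large, which lemma 2a forbids. After the jump, neurons freeze in small groups. The proof is in appendix D.

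## 5 Discussion

Patterns with two active neurons defeat any normalization whose error is polynomially small in $n$. They need on the order of $n^{1/6}$ accurate digits, whereas any other fixed number of active neurons needs at most polylogarithmically many. Thus a drop in shatterability next to $k=1$, as seen by Legenstein and Maass (2008), persists for large $n$, and it has a structural cause.

Our theorems are asymptotic and do not predict the numerical values at $n=100$. They concern shattering, not the fraction of realizable dichotomies. We do not claim that the power 3 in theorem 2 is optimal. We expect that $O(\log n)$ digits suffice for $k\ge3$, but have not proved this.

## Appendix A: Proof of Lemma 2

The determinant and all cofactors are affine functions of each entry $M_{ij}$. For a nonzero affine function $f$ of a uniform variable, $\Pr[|f'/f|>n^4]\le2n^{-4}$. Following Cheung and Cucker (2009), we apply this to all $O(n^3)$ pairs consisting of an entry and one of these functions. We have
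$$\frac{\partial\log|\det M|}{\partial M_{ij}}=G_{ji},\qquad \frac{\partial G_{al}}{\partial M_{ij}}=-G_{ai}G_{jl}.$$
With Cramer's rule, this gives statement a and
$$|G_{ai}|\,|G_{jl}|\le2n^4|G_{al}|\quad\text{for all }a,l\text{ whenever }M_{ij}\neq0.\tag{A.1}$$
If $G_{al}$ vanishes identically, both sides are zero.

Put $N=N(U(\tau))$ and $U'=U(\tau/n^6)$. By equation A.1, $|G_{ai}|\le2n^{-2}$ for $i\in N$ and $a\notin U'$. Since $MG=I$, the product $M_{N,U'}G_{U',N}$ differs from the identity by at most $2kn^{-2}$ in each entry. It is therefore invertible, so $|U'|\ge|N|$. This is statement b.

A uniform variable $\zeta$ satisfies $\mathbb E|\zeta+\beta|^{-1/2}\le3$ for every real $\beta$. Induction along a perfect matching gives $\mathbb E|\det M|^{-1/2}\le3^u$. Also $\kappa(M)\le uk^u/|\det M|$. Markov's inequality yields statement c. ∎

## Appendix B: The Frozen Set

Let $k\ge2$, and let candidates arrive as a Poisson process of rate $n$. We call neurons *vertices* and supports *rows*. Let $H_t$ be the multiset of all rows that have arrived by time $t$. For a vertex set $W$, let $H/W$ be obtained from $H$ by deleting $W$ from every row and discarding empty rows.

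Call $W$ *saturated* if each $v\in W$ can be assigned a distinct row that contains $v$ and lies inside $W$. The union of two saturated sets is saturated: use the first assignment on the first set and the second on the remainder. So there is a largest saturated set $\Phi(H)$, the *frozen set*. It equals $W$ exactly when $W$ is saturated and $H/W$ has no nonempty saturated set. Put $\Phi_t=\Phi(H_t)$.

By Hall's theorem, a rejected row lies inside a set already saturated by kept rows. Rejected rows therefore do not affect $\Phi_t$. Exactly $|\Phi_t|$ rows of $A$ lie inside $\Phi_t$, and all have arrived by time $t$. They form a square submatrix $A_t$ with a perfect matching.

**Lemma 3.** *Given $\Phi_t=W$, the hypergraph $H_t/W$ has no singletons, and its other rows are stochastically dominated by their unconditioned law. Moreover,*
$$\Pr[|\Phi_t|=s]\le\binom ns(1-e^{-x})^se^{-x(n-s)}\,Q,\qquad x=tn\binom s{k-1}\Big/\binom nk,\tag{B.1}$$
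*where $Q$ is the probability that the rows of size two in $H_t/W$ form a forest, for a fixed $W$ of size $s$.*

**Proof.** The rows inside $W$ are independent of the others. The condition that $\Phi_t=W$ imposes on the others is decreasing. Harris's (1960) inequality gives the domination.

That condition excludes singletons and cycles of pairs, which gives the last two factors. If $W$ is saturated, the $s$ events "$v$ belongs to a row inside $W$" occur disjointly. Each has probability at most $1-e^{-x}$. The BK inequality (van den Berg & Kesten, 1985), in its Poisson limit, completes the proof. ∎

Define
$$f_t(p)=1-e^{-ktp^{k-1}},\qquad m_t(p)=k(k-1)t\,p^{k-2}(1-p).$$
For $|W|=pn$, the pairs in $H_t/W$ form a random graph of mean degree $m_t(p)+O(t/n)$. Hoeffding's inequality and equation B.1 give
$$\Pr[|\Phi_t|=pn]\le Q\exp\big(-2n(p-f_t(p))^2+O(t)\big).\tag{B.2}$$

Write $p=1-e^{-x}$ and $g(x)=x/(kp^{k-1})$. Then $f_t(p)>p$ exactly when $g(x)<t$. At a positive fixed point of $f_t$,
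$$m_t(p)=f_t'(p)=\frac{(k-1)x}{e^x-1}=1-\frac{xg'(x)}{g(x)}.\tag{B.3}$$
This quantity decreases in $x$. Hence $g$ is increasing for $k=2$, and first decreasing and then increasing for $k\ge3$.

**Lemma 4.** *Fix $t_0$ and $p_0\in(0,1)$ with $f_{t_0}(p_0)>p_0$. Then whp,*
$$\log\kappa(A)\le\log\kappa(A_t)+O(\log^3n)$$
*simultaneously for all $t\ge t_0$ with $|\Phi_t|\ge p_0n$.*

**Proof.** For $t\ge t_0$, the map $f_t$ has a unique fixed point $p(t)$ in $[p_0,1]$. By equation B.3, $m_t(p(t))\le1-c$, and $\log(1-p(t))$ has bounded derivative. Also $|f_t(p)-p|\ge c|p-p(t)|$ on $[p_0,1]$. This follows from compactness for bounded $t$, and from $f_t'\to0$ uniformly on this interval as $t\to\infty$.

Use a time grid of mesh $n^{-3}$ on $[t_0,1+\log n]$. Whp no grid interval contains two arrivals, so it suffices to consider grid times. By equation B.2, whp $|\Phi_t|$ is within $n^{2/3}$ of $p(t)n$ at every grid time with $|\Phi_t|\ge p_0n$. For such sizes and $t\ge\log n$, equation B.1 has $x\ge1.5\log n$, so whp all vertices are then frozen.

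Condition on $\Phi_t=W$ of such a size. Put $\nu=n-|W|+n^{0.8}$, and let $\eta$ be a small constant, rounded to the grid. The constants below do not depend on $\eta$. On the event just described, $|\Phi_{t+\eta}\setminus W|\le C\eta\nu$. By lemma 3, $H_{t+\eta}/W$ is dominated by a Poisson hypergraph $H^*$ with the following properties:

- Each singleton has mean multiplicity at most $k\eta$.
- Each set of size $d+1\ge2$ has mean multiplicity at most $Ctn^{-d}\le C\nu^{-d}$.
- The pairs form a graph of mean degree at most $1-c$.

Call the components of this graph *clusters*. By comparison with a subcritical branching process, the clusters of $a$ given vertices have total size $y$ with probability at most $C^ae^{-cy}$. Given spanning trees of clusters of size $O(\log n)$, the number of further edges is dominated by a Poisson variable of mean $O(\log n)$. So with probability $1-O(n^{-5})$, both the largest cluster and the total cycle rank are at most $L=C\log n$.

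Suppose that $H^*$ has a connected subhypergraph with $u$ vertices and $u$ rows, where $10L^2\le u\le C\eta\nu$. It meets $a\ge10L$ clusters, whose union has some size $\lambda a$ with $\lambda\ge1$. At most $u-a+L$ of its rows are pairs, so at least $0.9a$ are not. One of two events therefore occurs inside the union.

1. There are at least $0.6a$ rows of size three or more. Given the clusters, this has probability at most $(C\lambda^3a^2/\nu^2)^{0.6a}$.
2. There are at least $0.3a$ singletons, and the rows of size three or more satisfy $\sum(\text{size}-1)\ge a-1$, because they connect the clusters. This has probability at most $(C\eta\lambda)^{0.3a}C^a(\lambda^2a/\nu)^{a-1}$. For the last two factors, use Markov's inequality on $z^{\sum(\text{size}-1)}$ with $z=\nu/(\lambda^2a)$. The bound is trivial if $z<1$.

Multiply by $(e\nu/a)^aC^ae^{-c\lambda a}$, which bounds the expected number of choices of clusters. Since $a\le C\eta\nu$, both products are at most $n(C\eta^{0.2})^a$. For small $\eta$, the sum over $a$ and $\lambda a$ is $O(n^{-5})$.

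The existence of such a subhypergraph is an increasing event. So whp none exists in $H_{t+\eta}/\Phi_t$ at any of the grid times considered. It follows that
$$A_{t+\eta}=\begin{pmatrix}A_t&0\\ *&D\end{pmatrix},$$
where $D$ is block diagonal with blocks of order $O(\log^2n)$. Lemma 2c with $y=n^6$ gives $\log\kappa(D)\le C\log^2n$ for all these matrices whp. Hence $\log\kappa(A_{t+\eta})\le\log\kappa(A_t)+O(\log^2n)$. After $O(\log n)$ such steps we reach $A$. ∎

## Appendix C: Proof of Theorem 1

Every component of the graph of $A$ has exactly one cycle, possibly a double edge. Give an edge $b$, traversed from $u$ to $v$, the *increment* $\rho_b=\log(A_{bu}/A_{bv})$. Given the graph, the increments are independent with density $e^{-|\rho|}/2$. Column $i$ of $A^{-1}$, denoted by $\mathbf z$, satisfies
$$|z_v|=e^{\rho_b}|z_u|\qquad\text{for every edge }b\ne i.\tag{C.1}$$

**Lower bound.** Let $2t=1-\lambda n^{-1/3}$ with $\lambda$ a large constant. A rejection by time $t$ requires a component with more edges than vertices. Such a component contains a path with two further edges, each joining an end of the path to one of its vertices. The expected number of these configurations is $O(n^{-1}\sum_\ell\ell^2(2t)^\ell)=O(\lambda^{-3})$.

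For fixed $\lambda$, the largest component of a random graph in this critical window has diameter at least $\delta n^{1/3}$ with probability arbitrarily close to 1, if $\delta$ is small (Nachmias & Peres, 2008). So with probability arbitrarily close to 1, the graph of $A$ contains a path of that length. A segment comprising at least a third of this path either lies on a cycle or leads away from one.

We claim that the segment can be directed so that, for each of its edges $i$, column $i$ has modulus at least $1/2$ at the head $v$ of $i$. Off the cycle, direct it away from the cycle. Then $\mathbf z$ is supported on the tree beyond $i$, and $z_v=1/A_{iv}$. On the cycle, choose the direction in which the increments of the whole cycle have nonpositive sum. If $u$ is the tail of $i$, equation C.1 gives $|A_{iu}z_u|\le|A_{iv}z_v|$. The claim follows from $A_{iu}z_u+A_{iv}z_v=1$.

Thus $\log(2\kappa(A))$ is at least the sum of increments over any interior subpath, in the chosen direction. By Donsker's theorem, the largest rise and the largest fall of the walk along the segment both exceed $n^{1/6}/\Lambda$ with probability arbitrarily close to 1, if $\Lambda$ is large. This proves the lower bound.

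**Upper bound.** Fix a small constant $\epsilon_*$ and a large constant $\lambda$. Choose $\epsilon_r=1.1^r\epsilon_0$ with $\epsilon_0n^{1/3}\in[\lambda,1.1\lambda]$ and $\epsilon_{r_*}=\epsilon_*$ for some $r_*=O(\log n)$. Put $t_r=(1+\epsilon_r)/2$ and $W_r=\Phi_{t_r}$. We first show that with probability $1-O(\lambda^{-3})$,
$$|W_r|\ge1.7\,\epsilon_rn\qquad(0\le r\le r_*).\tag{C.2}$$

Explore the graph of mean degree $1+\epsilon$ one vertex per step. Give every vertex an independent geometric time at which it is first adjacent to the vertex being processed, continued fictitiously if it starts a new component. Let $D_j$ count the times that are at most $j$. A component can end at step $j$ only if $D_j\le j$. For $j=a\epsilon n$ with $0.05\le a\le1.95$,
$$\mathbb ED_j-j=\epsilon^2n\,(a-a^2/2+O(\epsilon))\ge c\,\epsilon^2n .$$
The martingale $(n-D_j)e^{(1+\epsilon)j/(n-1)}$ has variance $O(\epsilon n)$ in this range. By Doob's inequality, some component has at least $1.9\epsilon n-2$ vertices with probability $1-O(1/(n\epsilon^3))$.

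Apply this with $\epsilon=\epsilon_r/1.1$. By time $t_r$, that component receives another edge with probability $1-e^{-cn\epsilon_r^3}$, and is then saturated. Summing the failure probabilities proves equation C.2. By lemma 4 with $p_0=1.7\epsilon_*$, it remains to bound $\kappa(A_{t_{r_*}})$.

Delete one edge from each cycle of this submatrix, and root each resulting tree at an end of the deleted edge. Let $Z$ be the largest absolute sum of increments along a path from a root. Column $i$ of the inverse is supported on the component of edge $i$, and every vertex there can be reached from an end of $i$ without using $i$. Lemma 2a and equation C.1 therefore give, whp,
$$\log\kappa(A_{t_{r_*}})\le4Z+O(\log n).$$

Every component of $A_{t_r}$ contains its cycle. So a path from a root visits the *layers* $W_0,\ W_1\setminus W_0,\dots$ in order. The edges between layers contribute $O(\log^2n)$ whp. We bound the contribution of each layer by chaining.

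Consider a rooted forest that has at most $J(\ell)$ vertex-disjoint paths with $\ell$ vertices. For $\ell=2^s$, call a descending path of $\ell$ edges a *block* if its lower end has depth divisible by $\ell$ and has a descendant $\ell$ levels deeper. There are at most $J(\ell)$ such blocks, since their lower ends start disjoint paths with $\ell$ vertices.

Cut the path to a vertex of depth $d$ at the depths $2^s\max(\lfloor d/2^s\rfloor-1,0)$ for $s\ge0$. This splits it into at most one single edge and at most two blocks of each length. The largest of $J$ absolute sums of $\ell$ increments has mean at most $C\sqrt{\ell\log(1+J)}+C\log(1+J)$. Use $\log(1+J)\le6J^{1/6}$ and Jensen's inequality. The expected contribution of the blocks of length $\ell$ is then at most
$$C\sqrt\ell\,(\mathbb EJ(\ell))^{1/12}+C\log n.\tag{C.3}$$

In a Poisson random graph of mean degree at most $m$, let $q_\ell$ be the probability that a given vertex starts a path of $\ell$ edges. Exposing that vertex last and using Jensen's inequality gives $q_{\ell+1}\le1-e^{-mq_\ell}$. Hence $1/q_{\ell+1}\ge1/(mq_\ell)+1/2$, and so $q_\ell\le(2/\ell)m^{(\ell-1)/2}$. Half the vertices of a path with $\ell\ge4$ vertices start two edge-disjoint paths of length $\ell/4$. The BK inequality gives
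$$\mathbb EJ(\ell)\le(2n/\ell)\,q_{\ell/4}^2.\tag{C.4}$$

Condition on $W_r$, assuming that it has the size stated in equation C.2. By lemma 3, the graph outside $W_r$ at time $t_{r+1}$ is dominated by one of mean degree
$$(1+1.1\epsilon_r)(1-1.7\epsilon_r)\le1-\epsilon_r/2.$$
For the layer $W_{r+1}\setminus W_r$, we obtain $\mathbb EJ(\ell)\le Cn\ell^{-3}e^{-c\epsilon_r\ell}$. Summing expression C.3 over dyadic $\ell\le n$ gives $O(n^{1/12}\epsilon_r^{-1/4}+\log^2n)$. The sum over $r$ is $O(n^{1/6})$.

For the layer $W_0$, apply equation C.4 to all of $H_{t_0}$. Since $q_\ell$ decreases in $\ell$,
$$\mathbb EJ(\ell)\le C_\lambda\,(n\ell^{-3}+n^{1/3}/\ell).$$
For a large constant $\Lambda'$, there is thus no path with $\Lambda'n^{1/3}$ vertices, except with arbitrarily small probability. The remaining scales contribute $O(n^{1/6})$ by expression C.3. Markov's inequality proves the upper bound, and lemma 1 gives the statements about $F_{shat}$. ∎

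## Appendix D: Proof of Theorem 2

A *peeling round* removes all vertices of degree at most one, together with their rows. What survives all rounds is the *core*. Let $x_k>0$ solve $x/(e^x-1)=1-x/k$, and put $t_*=g(x_k)$ and $p_*=1-e^{-x_k}$. Convexity of $x/(e^x-1)$ and evaluation at $k-1$ show that $x_k>k-1$. Hence $m_*=m_{t_*}(p_*)=(k-1)(1-x_k/k)<1$. We use two published results.

- For fixed $t<t_*$, whp every nonempty vertex set contains fewer rows of $H_t$ than vertices. For fixed $t>t_*$, whp some set contains more rows than vertices (Fountoulakis & Panagiotou, 2012).
- Fix $t$ near $t_*$, and let $x$ be the larger solution of $g(x)=t$. Up to $o(n)$, the core of $H_t$ whp has $(1-e^{-x}-xe^{-x})n$ vertices, of which $x^2e^{-x}n/2$ have degree two, and it has $x(1-e^{-x})n/k$ rows. For every $\epsilon>0$, a constant number of rounds whp leaves at most $\epsilon n$ vertices outside the core (Molloy, 2005; Kim, 2006).

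Let $T$ be the first time with $\Phi_T\ne\emptyset$. Then $T\to t_*$ in probability, and no row of $H_T$ has been rejected. Let $K$ be the core of $H_T$, and let $K^r$ be the result of $r$ rounds. We use the same letters for their vertex sets. Since peeling is monotone, the second result applies at time $T$ with $x=x_k$.

Let $\operatorname{def}(W)\ge0$ be $|W|$ minus the number of rows of $H_T$ inside $W$. The definition of $x_k$ gives $\operatorname{def}(K)=o(n)$ whp.

**Step 1: Small sets.** The expected number of sets of size $w$ that contain at least $0.6w$ rows of $H_{t_*+1}$ is at most $(C(w/n)^{0.2})^w$. So there is an $\epsilon_0>0$ such that whp
$$\operatorname{def}(W)\ge0.4|W|\qquad\text{whenever }|W|\le\epsilon_0n.\tag{D.1}$$

**Step 2: The jump.** By equation B.3, $f_{t_*}$ has exactly three fixed points $0<p_-<p_*$, and $m_{t_*}(p_-)>1$. A random graph on linearly many vertices with mean degree at least $1+c$ is a forest with exponentially small probability. So near $p_-$, the factor $Q$ in equation B.2 is exponentially small. Away from the fixed points, the other factor is. For every $\epsilon'>0$, uniformly for $t$ close enough to $t_*$,
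$$\Pr\big[\,|\Phi_t|/n\text{ is farther than }\epsilon'\text{ from both }0\text{ and }p_*\big]\le e^{-cn}.\tag{D.2}$$

Apply this on a grid of mesh $n^{-3}$, with $\epsilon'$ small. By equation D.1, $|\Phi_T|>\epsilon_0n$, so whp $|\Phi_T|\ge(p_*-\epsilon')n$. Lemma 4 applies with $p_0=p_*-\epsilon'$ and $t_0$ slightly below $t_*$. It remains to bound $\kappa(A_T)$.

**Step 3: Expansion of small sets of columns.** Put $\psi(u)=cu/\log(en/u)$ and $\psi(0)=0$. We show that there are constants $\epsilon_1,r_0$ such that whp, in every $K^r$ with $r\ge r_0$,
$$|N(U)|-|U|\ge\psi(|U|)-C\log n\tag{D.3}$$
for every set $U$ of at most $\epsilon_1n$ vertices of degree at least two.

Suppose that $K^r$ has $b$ rows and $n_2$ vertices of degree two. For the core, $2(k-1)n_2/(kb)\to m_*$. So if $r_0$ is large, whp all $r\ge r_0$ satisfy
$$b\ge cn,\qquad 2(k-1)n_2\le(1-c)kb.$$
There are $O(n^2)$ choices of $r$ and of the number of candidates in $H_T$. It suffices to prove equation D.3 with failure probability $O(n^{-3})$ for each fixed choice, given a degree sequence with these two properties.

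We may let each row consist of $k$ independent uniform *slots*, since the probability that none of the first $n$ rows repeats a vertex is bounded below. Given the degrees and the peeled part, the assignment of vertices to slots in $K^r$ is then uniform. Indeed, rearranging it does not alter the earlier rounds.

First place the vertices of degree two. Regard each as an edge between two rows, and call the resulting components *clusters*. Their exploration is subcritical until linearly many slots have been used. So the clusters of $a$ given rows contain at least $y\le cn$ rows with probability at most $C^ae^{-cy}$. By a union bound, with probability $1-O(n^{-3})$,
$$\text{any }a\text{ clusters contain at most }Ca\log(en/a)\text{ rows}.\tag{D.4}$$
At least $kb/2$ slots remain free. While clusters have size $O(\log n)$, each placed vertex therefore closes a cycle with probability $O(n^{-1}\log n)$. The total cycle rank is thus $O(\log n)$ with probability $1-O(n^{-3})$.

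Next take $h\le\epsilon_1n$ vertices of degree at least three, and reveal three slots of each. By statement D.4, each slot lies in a cluster already hit with probability at most $\theta=C(h/n)\log(en/h)$. The probability that some such set hits fewer than $1.5h-4$ clusters is at most
$$\sum_h(en/h)^h\,8^h\,\theta^{1.5h+4}\le\sum_h2^{-h}\theta^4=O(n^{-3}),$$
provided that $\epsilon_1$ is small.

Now let $U$ have $h$ vertices of degree at least three, and let $N(U)$ meet $a$ clusters. The other $|U|-h$ vertices are edges of a graph on $N(U)$ with at least $a$ components. Hence $|U|-h\le|N(U)|-a+C\log n$. Since $a\ge1.5h-4$, we obtain $|N(U)|-|U|\ge a/3-C\log n$. Finally, $|U|\le k|N(U)|\le Ca\log(en/a)$ by statement D.4. This implies equation D.3. We enlarge $r_0$ so that also $|K^{r_0}\setminus K|\le\epsilon_1n$ whp.

**Step 4: Sets of intermediate size.** Put $\epsilon=\min(\epsilon_0,\epsilon_1)$. We show that for some $\delta>0$, whp
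$$\operatorname{def}(W)\ge\delta n\qquad\text{whenever }W\subseteq K,\ |W|\ge\epsilon n,\ |K\setminus W|\ge\epsilon n.\tag{D.5}$$
The idea is that a violating set would allow a small modification to produce a frozen fraction excluded by equation D.2.

Choose a deterministic $t=t_*-o(1)$ with $t<T$ whp, and put $H=H_t$. Then $H_T$ has only $o(n)$ further rows. Fix a small $\epsilon'<\epsilon/5$. An *edit of size $\beta$* specifies at most $\beta n$ rows to be deleted, and disjoint vertex sets $D,W'$ with $|D|\le\beta n$ and $|W'|\ge\epsilon n/2$. For each $v\in D$, it adds one row consisting of $v$ and any $k-1$ vertices of $W'$. Call $H$ *fragile* if some edit, for every choice of the added rows, gives a frozen fraction farther than $\epsilon'$ from both $0$ and $p_*$.

Delete each row of $H$ with probability $\beta$, and add an independent copy of $H_{\beta t}$. The result has the same law as $H$. If $H$ has at most $n$ rows, this operation carries out any specified edit with probability at least
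$$\beta^{\beta n}(1-\beta)^n\,e^{-\beta tn}\,(c\beta\epsilon^{k-1})^{\beta n}=e^{-O(\beta\log(1/\beta))n}.$$
By equation D.2, we can fix $\beta$ so small that whp $H$ is not fragile.

Suppose that $W$ violates equation D.5. Match all rows of $H$ to distinct vertices, their *owners*. Let $D$ consist of the vertices of $W$ that own no row inside $W$, and the vertices of $K\setminus W$ that own no row inside $K$. Then $|D|\le\delta n+o(n)$. Delete the rows owned by $D$, and give each $v\in D$ a new row whose other vertices lie in $W'=W\setminus D$. Call the result $H'$. All its rows have owners, and both $W$ and $K$ are saturated in it.

Within $K\setminus W$, draw an arrow from each vertex to the other vertices of its row. Let $R$ be the set of vertices from which at least $L$ vertices can be reached, where $L$ is a large constant. There is a set $Y\subseteq K\setminus W$ of at most $n(1+\log L)/L$ vertices that is reached from every vertex of $R$. To find one, select vertices with probability $(\log L)/L$ and add those members of $R$ that reach no selected vertex. Delete the rows owned by $Y$ to obtain $H''$.

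When all rows have owners, each frozen vertex owns a row inside the frozen set. Therefore
$$W\subseteq\Phi(H'')\subseteq\Phi(H')\setminus R .$$
Neither frozen set depends on the choice of the added rows, because $H'/W$ and $H''/W$ do not. For large $L$ and small $\delta$, both hypergraphs arise from edits of size $\beta$. Both frozen fractions are at least $\epsilon$, so both are within $\epsilon'$ of $p_*$. Thus $|R|\le2\epsilon'n$.

A directed cycle outside $R$ has length less than $L$ and uses only rows of $H$. Whp only $o(n)$ vertices lie on such short cycles of $H$, since their expected number is bounded. Remove these vertices and $R$ from $K\setminus W$, and order the remaining vertices so that arrows point forward. Let $U$ consist of the first $\lfloor\epsilon n/2\rfloor$ of them.

A row of $K$ that meets $U$ is either absent from $H'$ or owned by a vertex of $U$, of $R$, or of a short cycle. Hence $|N(U)|-|U|\le(2\epsilon'+\delta+o(1))n$ in $K$. For sufficiently small $\epsilon'$ and $\delta$, this contradicts equation D.3. This proves equation D.5.

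For $U=K\setminus W$, we have $\operatorname{def}(W)=\operatorname{def}(K)+|N(U)|-|U|$, with $N(U)$ taken in $K$. Combining equations D.1, D.3, and D.5, with $\delta\le0.4$, gives
$$\operatorname{def}(W)\ge\min\{\delta|W|,\ \psi(|K\setminus W|)-C\log n\}\qquad\text{for all }W\subseteq K.\tag{D.6}$$

**Step 5: Peeling.** Put $d_r=|K^r\setminus K|$. At most $d_r$ rows of $K^r$ lie outside the core, since each is eventually removed with a distinct vertex. Apply equation D.3 in $K^r$ to the vertices of $K^{r+1}\setminus K$. For $r\ge r_0$, this gives
$$d_r-d_{r+1}\ge\psi(d_{r+1})-C\log n.$$
Also $d_r$ strictly decreases while it is positive. Peeling therefore ends after $O(\log^2n)$ rounds.

Apply that many rounds to $A_T$. Because $A_T$ has a perfect matching, each removed vertex has exactly one row, and the other vertices of that row survive the round. What remains is a nonempty square matrix $M$ with a perfect matching, on a vertex set $V\subseteq K$. By equation D.1, $|V|>\epsilon_0n$. Back substitution costs a factor of at most $kn^2$ per round, so
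$$\kappa(A_T)\le e^{O(\log^3n)}\max\{1,\kappa(M)\}.\tag{D.7}$$

**Step 6: The inverse of $M$.** In $M$, we have $|N(U)|-|U|=\operatorname{def}(V\setminus U)$. Let $u_0=\lceil C\log^2n\rceil$ with $C$ large. Equation D.6 gives
$$|N(U)|\ge|U|+\min\{\delta(|V|-|U|),\ c|U|/\log n\}\qquad\text{whenever }|U|\ge u_0.\tag{D.8}$$

Fix a perfect matching of $M$. Apply lemma 2c, with $y=n^{u_0+1}$, to each submatrix formed by $u_0$ columns and their matched rows. Whp all these submatrices have $\kappa\le e^{O(\log^3n)}$.

Let $\mathbf z$ be any column of $M^{-1}$, and let $\tau$ be the $u_0$th largest modulus of its entries. Solving the matched equations for its $u_0$ largest entries gives
$$\|\mathbf z\|_\infty\le e^{O(\log^3n)}(1+k\tau).$$
If $\tau>0$, apply lemma 2b repeatedly, starting at level $\tau$. By equation D.8, the level set equals $V$ after $O(\log^2n)$ applications. So every entry of $\mathbf z$ has modulus at least $\tau e^{-O(\log^3n)}$. By lemma 2a, some entry has modulus at most $n^4$. Hence $\tau\le e^{O(\log^3n)}$, and therefore $\kappa(M)\le e^{O(\log^3n)}$.

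Equation D.7 and step 2 now give $\log\kappa(A)\le C_k\log^3n$ whp. Lemma 1 completes the proof. ∎
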